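\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{tikz}
\usepackage[hidelinks]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}

\newcommand{\Sphi}{\mathcal{S}^\phi}
\newcommand{\Hist}{\mathcal{H}}
\newcommand{\rmax}{R_{\max}}
\newcommand{\vmax}{V_{\max}}
\newcommand{\eps}{\varepsilon}
\newcommand{\train}{{\mathrm{train}}}
\newcommand{\test}{{\mathrm{test}}}
\newcommand{\ood}{{\mathrm{OOD}}}
\newcommand{\up}{\Phi^{\uparrow}}
\newcommand{\win}{\mathsf{win}}
\newcommand{\lose}{\mathsf{lose}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{A Union Bound Explains Cross-Scale Generalization\\ with State Abstractions}
\author{Claude}
\date{Autonomous unpublished manuscript}

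\begin{document}
\maketitle

\begin{abstract}
An agent that plans in a small abstract model can perform well on tasks it was never trained on.
Mustakim and Lehnert (2026) quantify this with an Out-of-Distribution (OOD) generalization bound, which they derive from a telescoping theorem and an estimate of Bellman residuals.
Here, we prove the same bound, with the same constants, by a union bound.
First, we read the discounted return as the probability of winning a game.
The reward and transition errors, weighted exactly as in the bound, then merge into one total variation distance.
Next, we play the test game and the abstract training game side by side.
Unless some round comes out differently, both are won or both are lost, and the theorem follows.
The argument uses the optimality of the abstract policy directly and needs no Bellman operator, telescoping identity, or simulation lemma.
\end{abstract}

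\section{Introduction}
\label{sec:introduction}

Suppose two people play the same board game with slightly different dice, and the second copies every move of the first.
If the dice always land the same way, both players win or both lose.
Their chances of winning therefore differ by at most the chance that the dice disagree at some point.
In this article, we show that this reasoning proves the main theorem of \citet{mustakim2026}.

That theorem concerns a Partially Observable Markov Decision Process (POMDP) with one start-state distribution for training and another for testing.
The agent compresses its history into an abstract state and follows a policy that is optimal in an abstract model of the training task.
The theorem bounds the loss on the test task by visitation-weighted averages of terms of the form
\begin{equation}
  |\text{reward error}| + \frac{\gamma}{2}\,\vmax\,\norm{\text{transition error}}_1 .
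  \label{eq:form}
\end{equation}
Our proof rests on the observation that \eqref{eq:form}, divided by $\vmax$, is exactly the probability that two suitably coupled dice disagree (Figure~\ref{fig:dice}).

\begin{figure}[h]
\centering
\begin{tikzpicture}[font=\small]
  \fill[gray!30] (1.5,-0.15) rectangle (2.5,1.65);
  \fill[gray!30] (6.5,-0.15) rectangle (8,1.65);
  \draw (0,0.9) rectangle (10,1.5);
  \foreach \x in {2.5,4,8} \draw (\x,0.9) -- (\x,1.5);
  \draw (0,0) rectangle (10,0.6);
  \foreach \x in {1.5,4,6.5} \draw (\x,0) -- (\x,0.6);
  \node[left] at (0,1.2) {test};
  \node[left] at (0,0.3) {training};
  \foreach \y in {0.3,1.2} {
    \node at (0.75,\y) {$\win$};
    \node at (3.25,\y) {$\lose$};
    \node at (5.25,\y) {go to $x_1$};
    \node at (9,\y) {go to $x_2$};
  }
  \node[below] at (2,-0.15) {$|\text{reward error}|/\vmax$};
  \node[below] at (7.25,-0.15) {$\frac{\gamma}{2}\norm{\text{transition error}}_1$};
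\end{tikzpicture}
\caption{
One round of the two games, with two abstract states.
Each bar has length one. A part of length $1-\gamma$ ends the game and is divided according to the reward. The rest is divided according to the transition probabilities.
A common uniform point gives different outcomes exactly when it falls in a shaded region.
}
\label{fig:dice}
\end{figure}

Section~\ref{sec:background} fixes the setting.
Section~\ref{sec:game} defines the game, Section~\ref{sec:joint} couples the test and training games, and Section~\ref{sec:main} states the theorem.
Section~\ref{sec:sharp} shows how sharp the argument is.
Section~\ref{sec:discussion} compares it with earlier proofs and credits its ingredients, which are classical.
The complete proof is in Appendices~\ref{app:game}--\ref{app:main}.

\section{Background}
\label{sec:background}

We work in the setting of \citet{mustakim2026}.
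The POMDP has finitely many actions and observations, rewards in $[0,\rmax]$ with $\rmax>0$, and discount factor $\gamma\in[0,1)$.
We put $\vmax=\rmax/(1-\gamma)$.

The test start-state distribution $d_0^\test$ turns the POMDP into a Markov Decision Process (MDP) on the countable set $\Hist$ of observation-action histories.
For action $a$ at history $h$, let $r(h,a)$ be the expected reward and $P(h,a)$ the distribution of the next history.
A policy may always be randomized and depend on the past.
If $h_t$ is the history after $t$ steps and $a_t$ is the action then chosen, the test return and the normalized Successor Representation (SR) of a policy $\pi$ are
\[
  J(\pi)=J(\pi,d_0^\test)=\sum_{t\ge0}\gamma^t\,\mathbb{E}_\pi[r(h_t,a_t)],
  \qquad
  d^\pi(h,a)=(1-\gamma)\sum_{t\ge0}\gamma^t\,{\Pr}_\pi(h_t=h,\,a_t=a).
\]

An abstraction is a map $\phi$ from $\Hist$ to a finite set $\Sphi$.
The operator $\up$ applies $\phi$ to a distribution.
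Thus $\up P(h,a)$ is the law of $\phi(h')$ for $h'\sim P(h,a)$, and $\up d$ is the law of $(\phi(h),a)$ for $(h,a)\sim d$.
The abstract MDPs $M^\phi_\train=(r_\train,P_\train)$ and $M^\phi_\test=(r_\test,P_\test)$ have state space $\Sphi$, discount factor $\gamma$, and rewards in $[0,\rmax]$.
How they are constructed plays no role in the proof.
The approximation and OOD errors are
\begin{align*}
  \eps_r^\phi(h,a)&=r(h,a)-r_\test(\phi(h),a), & \eps_r^\ood&=r_\train-r_\test,\\
  \eps_p^\phi(h,a)&=\up P(h,a)-P_\test(\phi(h),a), & \eps_p^\ood&=P_\train-P_\test .
\end{align*}
For a scalar- or vector-valued function $f$ and a distribution $d$ on its domain, $\norm{f}_d=\sum_z d(z)\norm{f(z)}_1$.
The total variation distance of two distributions is $\TV(K,K')=\frac12\norm{K-K'}_1$.

The abstract policy $\pi^\phi$ assigns an action distribution to each abstract state, and in the test task it plays $\pi^\phi(\phi(h))$.
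It is \emph{optimal} in $M^\phi_\train$ in the standard sense \citep{puterman1994}: from no abstract state does any policy earn a higher return.\footnote{This includes the greedy policy used in the proof of \citet{mustakim2026}. Appendix~\ref{app:optimal} recalls why.}

\section{Results}
\label{sec:results}

We reach the theorem through two lemmas. The first translates returns and errors into probabilities, and the second is the union bound.

\subsection{Returns and model errors are probabilities}
\label{sec:game}

\begin{definition}[Win--lose game]
\label{def:game}
The game of an MDP is played in rounds $t=0,1,\dots$.
In each round the player picks an action at the current state.
If the action has reward $\rho$ and next-state distribution $p$, the \emph{outcome} of the round is drawn from
\[
  K_{\rho,p}(\win)=\frac{\rho}{\vmax},\qquad
  K_{\rho,p}(\lose)=\frac{\rmax-\rho}{\vmax},\qquad
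  K_{\rho,p}(s')=\gamma\,p(s') .
\]
The outcomes $\win$ and $\lose$ end the game. An outcome $s'$ is the state of the next round.
\end{definition}

These probabilities sum to one because $\rmax/\vmax=1-\gamma$.

\begin{lemma}[Returns and errors in the game]
\label{lem:game}
For any policy and start distribution in a countable MDP, the game plays round $t$ at $(s,a)$ with probability $\gamma^t\Pr(s_t=s,\,a_t=a)$, where $\Pr$ refers to the MDP.
The probability of winning is the expected discounted return divided by $\vmax$.
Moreover,
\begin{equation}
  \vmax\,\TV(K_{\rho,p},K_{\rho',p'})=|\rho-\rho'|+\frac{\gamma}{2}\,\vmax\,\norm{p-p'}_1 .
  \label{eq:tv}
\end{equation}
\end{lemma}

Appendix~\ref{app:game} gives the proof.
We call the game of the test history MDP the \emph{test game}, and the game of $M^\phi_\train$ the \emph{training game}.
To compare them, we record a test outcome $h'$ as $\phi(h')$, so that both games have outcomes in $\Sphi\cup\{\win,\lose\}$.
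Let
\[
  \delta(h,a)=\TV\bigl(K_{r(h,a),\,\up P(h,a)},\;K_{r_\train(\phi(h),a),\,P_\train(\phi(h),a)}\bigr)
\]
be the distance between the outcome law of the test game at $(h,a)$ and that of the training game at $(\phi(h),a)$.

\subsection{Playing the test and training games side by side}
\label{sec:joint}

Two distributions $K,K'$ on a finite set can be sampled together so that the samples differ with probability $\TV(K,K')$.
Let both samples equal $y$ with probability $m(y)=\min\{K(y),K'(y)\}$.
With the remaining probability $1-\sum_y m(y)=\TV(K,K')$, draw them independently in proportion to $K-m$ and $K'-m$, which have disjoint supports.
This is the usual maximal coupling.

\begin{definition}[Joint play]
\label{def:joint}
Fix a policy $\pi$ for the test task.
Start the test game at its random initial history $h_0$ and the training game at $\phi(h_0)$.
In a \emph{joint round} the games are at $h$ and $\phi(h)$.
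Draw $a\sim\pi(h)$, play $a$ in both games, and sample the two outcomes by maximal coupling.
If the test outcome is an abstract state $x'$, draw the next history from $P(h,a)$ conditioned on $\phi(h')=x'$.

Rounds are joint until the games end or their outcomes first differ, which we call a \emph{split}.
After a split, any unfinished game continues on its own, the test game under $\pi$ and the training game under $\pi^\phi$.
We write $q(\pi)$ for the probability of a split.
\end{definition}

\begin{lemma}[Loss is bounded by the probability of a split]
\label{lem:split}
For every policy $\pi$,
\[
  J(\pi)-J(\pi^\phi)\le\vmax\bigl(q(\pi)+q(\pi^\phi)\bigr)
  \qquad\text{and}\qquad
  q(\pi)\le\frac{\norm{\delta}_{d^\pi}}{1-\gamma}.
\]
\end{lemma}

The first inequality holds because copying $\pi$ is just one way of playing the training game, and no way of playing it beats $\pi^\phi$.
The second is a union bound over rounds.
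Appendix~\ref{app:split} gives the proof.

\subsection{The out-of-distribution generalization bound}
\label{sec:main}

Substituting \eqref{eq:tv} into Lemma~\ref{lem:split} and using the triangle inequality gives the theorem (Appendix~\ref{app:main}).

\begin{theorem}[{\citealp[Theorem 1]{mustakim2026}}]
\label{thm:main}
Let $\pi^\phi$ be optimal in $M^\phi_\train$, and let $\pi^\star$ be any policy, for instance an optimal policy for the test task.
Then
\[
  J(\pi^\star)-J(\pi^\phi)\le\frac{1}{1-\gamma}\sum_{d}
  \Bigl(
  \underbrace{\norm{\eps_r^\phi}_d+\frac{\gamma}{2}\vmax\norm{\eps_p^\phi}_d}_{\text{approximation error}}
  +
  \underbrace{\norm{\eps_r^\ood}_{\up d}+\frac{\gamma}{2}\vmax\norm{\eps_p^\ood}_{\up d}}_{\text{OOD estimation error}}
  \Bigr),
\]
where the sum has the two terms $d=d^{\pi^\star}$ and $d=d^{\pi^\phi}$.
\end{theorem}

Each part of the bound has a meaning in the game.
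The factor $1/(1-\gamma)$ is the expected number of rounds, and the SR says where these rounds are played.
The bracket, divided by $\vmax$, bounds the average chance of a split per round.
There are two terms because the joint play is run once for each policy.
Taking $M^\phi_\train=M^\phi_\test$ also gives the loss bound for successor-weighted model reductions \citep[Lemma 1]{mustakim2026}.

\subsection{Split probabilities give sharp bounds}
\label{sec:sharp}

This subsection is not needed for Theorem~\ref{thm:main}.
The first inequality of Lemma~\ref{lem:split} is stronger than the theorem, since it charges nothing for errors that occur after a split.
For uniform errors, it yields the expression that \citet{lobel2024} proved to be optimal for the simulation lemma.

\begin{corollary}[Uniform errors]
\label{cor:uniform}
Let $\rmax=1$.
Suppose that $|r(h,a)-r_\train(\phi(h),a)|\le\eps_R\le1$ and $\norm{\up P(h,a)-P_\train(\phi(h),a)}_1\le\eps_T$ for all $(h,a)$.
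Then
\[
  J(\pi^\star)-J(\pi^\phi)\le2\left(\frac{1}{1-\gamma}-\frac{1-\eps_R}{1-\gamma(1-\eps_T/2)}\right).
\]
\end{corollary}

Appendix~\ref{app:uniform} gives the proof.

\subsubsection{The two-door example}

Theorem~\ref{thm:main} can hold with equality.
Let the hidden start state determine which of two doors is correct.
Opening the correct door pays $\rmax$ at that step and at every later one, and opening the other door pays zero forever.
The agent observes \emph{start}, \emph{correct}, or \emph{wrong}, and $\phi$ returns the latest observation.
This abstraction is exact, so the approximation errors vanish.

In training the doors are equally likely to be correct, so opening the left door is an optimal policy $\pi^\phi$.
In testing the right door is correct with probability $\frac12+\alpha$, where $0<\alpha\le\frac12$.
The loss is then $2\alpha\vmax$.
The OOD errors vanish except at \emph{start}, which has mass $1-\gamma$ under either SR.
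There, $|\eps_r^\ood|=\alpha\rmax$ and $\norm{\eps_p^\ood}_1=2\alpha$ for both actions.
The bound therefore equals $2(\alpha\rmax+\gamma\alpha\vmax)=2\alpha\vmax$.

\section{Discussion}
\label{sec:discussion}

The shortest earlier proof of Theorem~\ref{thm:main} that we know is that of \citet{mustakim2026}, with its re-indexing of histories and its projection identities left out.
Four steps remain.
Optimality is converted into a Bellman fixed point, which is lifted to histories.
A telescoping identity expresses returns through the Bellman residuals of this function.
Greediness is used to compare the residuals of the two policies; these two steps are Lemma~1 and Theorem~2 of \citet{xie2020}.
Finally, the residual is expanded and bounded by H\"older's inequality after centring the values at $\vmax/2$.
Using state values in place of action values shortens the notation, but it keeps the fixed point, the telescoping, and the residual estimate.

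All four steps serve to carry a value function from the model to the test task.
The joint play carries actions in the opposite direction, and this requires no estimate.
The residual calculation gives way to the identity \eqref{eq:tv}, which is read off Definition~\ref{def:game}, and the telescoping theorem gives way to a union bound.
The two proofs share only the closing triangle inequality.

Another standard route to loss bounds applies a simulation lemma to each of the two policies \citep{kearns2002,lobel2024}.
Under an abstraction, it must deal with the fact that $\pi^\star$ is not a policy of the abstract MDP.
For finite history windows and uniform errors, \citet[Proposition 1]{zaccaria2026} do so with an auxiliary model on histories, a recursion for the value gap, and a stationary policy with matching occupancy measure.
Letting the training game copy actions serves the same purpose here.

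The tools we use are not new.
The win--lose game is the reduction from discounted payoffs to reachability of \citet{zwick1996}, and \citet{toussaint2006} similarly treat the return as the likelihood of a binary event.
Maximal coupling is textbook material \citep[Proposition 4.7]{levin2017}.
Coupling two processes until they first disagree is used for policies by \citet{schulman2015} and for world models by \citet[Appendix D.3]{zhu2026}, and the overlap argument of \citet{lobel2024} is closely related.
The nearest relatives of Lemma~\ref{lem:split} come from verification.
\citet{haesaert2021} couple a control system with its abstraction.
\citet[Theorem 3.11]{spork2024}, crediting Haesaert and coauthors, bound the difference of reachability probabilities of $\eps$-bisimilar Markov chain states by $\eps$ times the expected time to absorption.
Lemma~\ref{lem:split} is a controlled and visitation-weighted form of that principle.
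Our contribution is to recognize the error term of Theorem~\ref{thm:main} as a single total variation distance, which lets this principle prove the theorem with its exact constants.

\subsection{Limitations and future directions}

Like the original proof, ours needs the abstract training rewards to lie in $[0,\rmax]$.
It also needs $\pi^\phi$ to be optimal in $M^\phi_\train$ from the abstract states where testing starts, and not only from those where training starts.
We do not address the corollary of \citet{mustakim2026} on the number of abstract states, which rests on further assumptions about learning.
Since $q(\pi)$ never exceeds one and can be estimated by simulation when both models are known, it may be a useful criterion for comparing abstractions at long horizons.

\section{Conclusion}
\label{sec:conclusion}

When the return is read as a probability of winning, a reward error and a transition error are two ways for one round to come out differently.
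The OOD generalization bound then says that an optimal abstract policy loses little if the test game and the training game rarely split.

\appendix

\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:game}}
\label{app:game}

\noindent\textbf{Restatement.}
Round $t$ is played at $(s,a)$ with probability $\gamma^t\Pr(s_t=s,a_t=a)$, the probability of winning is the return divided by $\vmax$, and \eqref{eq:tv} holds.

\begin{proof}
A path $(s_0,a_0,\dots,s_t,a_t)$ has the same probability in the game as in the MDP, except for one factor $\gamma$ per transition.
This is the first claim.
Multiplying by the chance of winning in that round, which is the reward at $(s,a)$ divided by $\vmax$, and summing over $t,s,a$ gives the second.
In $\norm{K_{\rho,p}-K_{\rho',p'}}_1$, the outcomes $\win$ and $\lose$ each contribute $|\rho-\rho'|/\vmax$, and the states contribute $\gamma\norm{p-p'}_1$.
This is \eqref{eq:tv}.
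\end{proof}

\subsection{Proof of Lemma~\ref{lem:split}}
\label{app:split}

\noindent\textbf{Restatement.}
$J(\pi)-J(\pi^\phi)\le\vmax(q(\pi)+q(\pi^\phi))$ and $q(\pi)\le\norm{\delta}_{d^\pi}/(1-\gamma)$.

\begin{proof}
Given the past of both games and the current actions, each outcome has the law prescribed by its own game.
So the test game, viewed alone, is played by $\pi$.
The training game, viewed alone, is played by some policy, namely the conditional law of its next action given its own path.
If $\pi=\pi^\phi$, that policy is $\pi^\phi$.

Let $W$ be the probability that $\pi^\phi$ wins the training game from the random start $\phi(h_0)$.
By Lemma~\ref{lem:game} and optimality, the training game in the joint play is won with probability at most $W$, and exactly $W$ if $\pi=\pi^\phi$.
The test game is won with probability $J(\pi)/\vmax$.
Without a split, one game is won if and only if the other is.
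Hence
\[
  J(\pi)/\vmax\le W+q(\pi)
  \qquad\text{and}\qquad
  J(\pi^\phi)/\vmax\ge W-q(\pi^\phi),
\]
and subtracting gives the first inequality.

A joint round at $(h,a)$ is in particular a round of the test game at $(h,a)$, and it splits with probability $\delta(h,a)$.
By a union bound and Lemma~\ref{lem:game},
\[
  q(\pi)\le\sum_{t\ge0}\sum_{h,a}\gamma^t\,{\Pr}_\pi(h_t=h,\,a_t=a)\,\delta(h,a)=\frac{\norm{\delta}_{d^\pi}}{1-\gamma}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

\begin{proof}
Write $x=\phi(h)$. By \eqref{eq:tv} and the definitions of the errors,
\[
  \vmax\,\delta(h,a)=\bigl|\eps_r^\phi(h,a)-\eps_r^\ood(x,a)\bigr|+\frac{\gamma}{2}\vmax\norm{\eps_p^\phi(h,a)-\eps_p^\ood(x,a)}_1 .
\]
Apply the triangle inequality and average over $(h,a)\sim d$.
Since $(x,a)$ then has law $\up d$,
\[
  \vmax\norm{\delta}_d\le\norm{\eps_r^\phi}_d+\frac{\gamma}{2}\vmax\norm{\eps_p^\phi}_d+\norm{\eps_r^\ood}_{\up d}+\frac{\gamma}{2}\vmax\norm{\eps_p^\ood}_{\up d}.
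\]
Insert this into Lemma~\ref{lem:split} for $d=d^{\pi^\star}$ and $d=d^{\pi^\phi}$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:uniform}}
\label{app:uniform}

\begin{proof}
By \eqref{eq:tv}, a joint round splits with probability at most $b=(1-\gamma)\eps_R+\gamma\eps_T/2$.
It ends both games with the same result with probability $m(\win)+m(\lose)\ge c$, where $c=(1-\gamma)(1-\eps_R)$.
If $N$ is the expected number of joint rounds under a policy $\pi$, then $q(\pi)\le bN$ and $1-q(\pi)\ge cN$.
Hence $c\,q(\pi)\le b\,(1-q(\pi))$, that is, $q(\pi)\le1-c/(b+c)$.
Since $b+c=1-\gamma(1-\eps_T/2)$ and $\vmax=1/(1-\gamma)$, the first inequality of Lemma~\ref{lem:split} gives the claim.
\end{proof}

\section{Other conventions for optimality}
\label{app:optimal}

The proof above uses only the definition of an optimal policy.
Some authors instead define optimal policies as greedy policies, or compare only stationary policies.
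For completeness, we recall the textbook fact that such policies are optimal in our sense \citep[Chapter 6]{puterman1994}.

Let $g$ solve the Bellman optimality equation for action values in the finite MDP $M^\phi_\train$; it exists by the contraction principle.
Put $u(x)=\max_a g(x,a)/\vmax$, $u(\win)=1$, and $u(\lose)=0$.
The equation says that, in a training round at $(x,a)$, the mean of $u$ at the outcome is $g(x,a)/\vmax$.
This is at most $u(x)$, with equality for greedy actions.
The game ends almost surely and $u$ is bounded.
So every policy wins from $x$ with probability at most $u(x)$, and a greedy policy attains $u(x)$.
By Lemma~\ref{lem:game}, greedy policies are optimal.
A policy that is best among stationary policies from every state does as well as a greedy one, so it is optimal too.

\end{document}
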